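Claude

*Autonomous unpublished manuscript*

Statistics

# A short proof of the convergence rates of a recursive density estimator for strongly mixing spatial data

## *Une preuve courte des vitesses de convergence d'un estimateur récursif de la densité pour données spatiales fortement mélangeantes*

**ABSTRACT**

We give an elementary, self-contained proof of the two theorems of Amiri, Dabo-Niang and Yahaya on recursive kernel density estimation for polynomially α-mixing random fields. Under their assumptions, we obtain the asymptotic mean square error and the almost sure rate $(\log n/(nh_n^d))^{1/2}$ for the centred estimator. No coupling is used. Their printed almost sure statement omits the bias and is false in general. We show that it holds exactly when the bias is at most of the order of this rate, for instance when $nh_n^{d+4}=O(\log n)$.

**RÉSUMÉ**

Nous donnons une preuve élémentaire, sans couplage, des résultats d'Amiri, Dabo-Niang et Yahaya pour les champs α-mélangeants à décroissance polynomiale. Sous leurs hypothèses, nous obtenons l'erreur quadratique moyenne asymptotique et la vitesse presque sûre de l'estimateur centré. Leur énoncé presque sûr omet le biais ; il est vrai si et seulement si celui-ci est au plus de l'ordre de cette vitesse.

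## 1. Introduction

This note concerns the estimation of a density from dependent observations made at points of space. A recursive kernel estimator gives each observation its own bandwidth, so that a new site can be added without returning to the earlier data. Such estimators go back to Wolverton and Wagner [14]. For mixing time series, see Masry [10] and Amiri [1].

For random fields, the non-recursive estimator was studied by Tran [12] and Carbon et al. [4]. Amiri, Dabo-Niang and Yahaya [2] treated a recursive version, giving its mean square error and an almost sure rate. El Machkouri and Reding [7] later obtained the mean square error and asymptotic normality for a class of recursive spatial estimators.

The difficult part of [2] is the almost sure rate. Its proof groups the observations into blocks, replaces the block sums by independent copies using a coupling lemma from [4] (see also Bradley [3]), bounds the replacement error, and applies Bernstein's inequality. This is the simplest earlier route known to us. Quoting an inequality of Rio's type [11] would shorten it only in appearance, since such inequalities are themselves proved by coupling.

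Some related inequalities avoid coupling. That of Valenzuela-Domínguez et al. [13] raises the mixing coefficient to a power of order $1/m$, where $m$ is the number of blocks. This is too costly for the polynomial mixing and the blocks considered here. Closest to our argument, Dedecker and Merlevède [5] treat sequences by a martingale approximation of the blocks followed by a Rosenthal inequality; the leading term of their bound is polynomial rather than exponential. See also Delyon [6] for exponential inequalities with correction terms involving conditional moments.

We keep the blocks, but divide the exponential of each block sum by its conditional expectation. The product of these ratios has mean one, and mixing says that the denominators are nearly constant in $L^1$. Two applications of Markov's inequality then replace the coupling lemma, the replacement error and Bernstein's inequality. In addition, a single covariance estimate serves both theorems, with no cut-off distance and no cases according to the dimension.

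The ingredients are classical. Exponential martingales underlie tail bounds such as Freedman's [8]. The covariance inequality is Ibragimov's [9], and its use with a sign function appears, for example, in [5]. The blocks, the bias computation and the two covariance bounds that we interpolate are those of [2], following [4,12]. Our contribution is the short way of combining them, in particular the proof of Lemma 2.

Section 2 defines the estimator and Section 3 lists the assumptions. The results are stated in Section 4 and proved in full in Section 5.

## 2. The recursive spatial kernel density estimate

Let $|\cdot|_\infty$ be the uniform norm of $\mathbb R^N$, and let $\mathcal D\subset\mathbb R^N$ be a set of sites with $|s-s'|_\infty\ge1$ whenever $s\ne s'$. Any other positive separation reduces to this one by scaling. Let $(X_s)_{s\in\mathcal D}$ be random vectors of $\mathbb R^d$ with a common density $p$.

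A sample is an enumerated set $\mathcal I_n=\{s_1,\dots,s_n\}\subset\mathcal D$. The site of rank $i$ receives the bandwidth $h_i>0$, written $h_{s_i}$ in [2]. For a kernel $K$ and a fixed $x_0\in\mathbb R^d$, put

$$
p_n(x_0)=\frac1{S_n}\sum_{i=1}^n Z_i,\qquad Z_i=K\Big(\frac{X_{s_i}-x_0}{h_i}\Big),\qquad S_n=\sum_{i=1}^n h_i^d. \tag{1}
$$

This is the estimator of both theorems of [2] (the case $\ell=0$ there). Appending a site gives $p_{n+1}(x_0)=(S_np_n(x_0)+Z_{n+1})/S_{n+1}$.

We consider two designs, each containing the design with the same label in [2].

**H 2.1.** *$\mathcal D=\mathbb N^N$, and the samples are the rectangles $\prod_{k=1}^N\{1,\dots,n_k\}$ in lexicographic order. We write $\mathbf n=(n_1,\dots,n_N)$ and $n=n_1\cdots n_N$. Limits and $O$-symbols refer to $\min_k n_k\to\infty$.*

**H 2.2.** *The samples form any sequence of enumerated finite subsets of $\mathcal D$ whose cardinality $n$ tends to infinity.*

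The rank of a site may change from one sample to another, as it does under H 2.1. The proofs allow for this.

## 3. General assumptions

**H 3.1.** *(a) $h_n\downarrow0$ and $nh_n^{d+2}\to\infty$. (b) For $r\le d+2$, $B_{n,r}:=n^{-1}\sum_{i=1}^n(h_i/h_n)^r$ has a limit $B_r\in(0,\infty)$.*

**H 3.2.** *The kernel $K$ is a probability density. It is bounded and symmetric, and has a finite second moment.*

**H 3.3.** *$p$ is a bounded function of class $C^2$.*

**H 3.4.** *For distinct sites $s,s'$ of a sample, $(X_s,X_{s'})$ has a density $f_{s,s'}$, and $\|f_{s,s'}-p\otimes p\|_\infty$ is bounded uniformly in $s,s'$ and the sample.*

For two σ-fields, let $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$.

**H 3.5.**

(i) *There are $C_0$ and $\theta>2N$ such that, for disjoint nonempty finite sets $E,E'\subset\mathcal D$ at Euclidean distance $\operatorname{dist}(E,E')$,*

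$$
\alpha\big(\sigma(X_s,s\in E),\sigma(X_s,s\in E')\big)\le C_0\min(\operatorname{Card}E,\operatorname{Card}E')\operatorname{dist}(E,E')^{-\theta}.
$$

(ii) *Moreover $\theta>4N$ and, for some $\delta>0$, with $u_{\mathbf n}=\prod_{k=1}^N(\log n_k)(\log\log n_k)^{1+\delta}$,*

$$
T_{\mathbf n}:=n\,(\log n)^{\frac{\theta-2N}{4N-\theta}}\,h_n^{\frac{d\theta}{\theta-4N}}\,u_{\mathbf n}^{\frac{2N}{4N-\theta}}\to\infty .
$$

All these conditions are assumed in [2]. The further requirements made there, namely strict stationarity, $\theta>(Nd+2)/2$ and, in Theorem 1, $p(x_0)>0$, will not be needed.

## 4. Consistency results

Set

$$
b(x_0)=\frac12\int_{\mathbb R^d}K(u)\sum_{j,k=1}^d u_ju_k\frac{\partial^2p(x_0)}{\partial x_j\partial x_k}\,du,\qquad \epsilon_n=\sqrt{\frac{\log n}{nh_n^d}}.
$$

The first result is Theorem 1 of [2], under weaker assumptions.

**Theorem 1.** *Assume H 2.1 or H 2.2, together with H 3.1–3.4 and H 3.5(i). For every $x_0$,*

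$$
nh_n^d\operatorname{Var}(p_n(x_0))\to B_d^{-1}p(x_0)\int K^2 \tag{2}
$$

*and*

$$
h_n^{-2}\big(\mathbb Ep_n(x_0)-p(x_0)\big)\to B_d^{-1}B_{d+2}\,b(x_0). \tag{3}
$$

*For $h_n=n^{-1/(d+4)}$, it follows that*

$$
n^{\frac4{d+4}}\,\mathbb E\big(p_n(x_0)-p(x_0)\big)^2\to4b(x_0)^2+\frac4{d+4}\,p(x_0)\int K^2. \tag{4}
$$

The second result is Theorem 2 of [2], with the bias taken into account.

**Theorem 2.** *Assume H 2.1 and H 3.1–3.5. For every $x_0$,*

$$
|p_n(x_0)-\mathbb Ep_n(x_0)|=O(\epsilon_n)\quad\text{a.s.} \tag{5}
$$

*Hence $|p_n(x_0)-p(x_0)|=O(\epsilon_n+h_n^2)$ a.s., and*

$$
|p_n(x_0)-p(x_0)|=O(\epsilon_n)\quad\text{a.s.} \tag{6}
$$

*holds if and only if $\mathbb Ep_n(x_0)-p(x_0)=O(\epsilon_n)$. The condition $nh_n^{d+4}=O(\log n)$ is sufficient for (6), and it is necessary when $b(x_0)\ne0$.*

In [2], (6) is stated with no condition on the bias, although the proof given there addresses only (5). That statement is false as printed. Take $N=2$, $d=1$, independent standard Gaussian variables $X_s$, the Gaussian kernel, $h_n=n^{-1/10}$ and $\theta=16$. Then $B_r=(1-r/10)^{-1}$ and $T_{\mathbf n}=n^{4/5}(\log n)^{-3/2}u_{\mathbf n}^{-1/2}\to\infty$, so all the assumptions of [2] hold. But $b(0)\ne0$ and $nh_n^5=\sqrt n$, so (6) fails at $x_0=0$.

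Theorem 2 thus gives the printed conclusion in every case in which it is true.

## 5. Proofs

The letter $C$ denotes constants that may change from line to line but do not depend on the sample.

If random variables $\xi$ and $\eta$ take values in intervals of lengths $l$ and $l'$, then

$$
|\operatorname{Cov}(\xi,\eta)|\le l\,l'\,\alpha(\sigma(\xi),\sigma(\eta)). \tag{7}
$$

Indeed, after translating the intervals to $[0,l]$ and $[0,l']$, Fubini's theorem shows that the covariance equals $\int_0^l\int_0^{l'}\operatorname{Cov}(\mathbf 1_{\xi>v},\mathbf 1_{\eta>w})\,dw\,dv$.

### 5.1. Theorem 1

**Lemma 1.** *Under H 3.1(a), H 3.2–3.4 and H 3.5(i), there is $\kappa>0$ such that, for every sample and every $A\subset\{1,\dots,n\}$,*

$$
\sum_{i,j\in A,\ i\ne j}|\operatorname{Cov}(Z_i,Z_j)|\le C\sum_{i\in A}h_i^{d+\kappa}
\qquad\text{and}\qquad
\operatorname{Var}\Big(\sum_{i\in A}Z_i\Big)\le C\sum_{i\in A}h_i^d .
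$$

**Proof.** For $i\ne j$, the quantity $|\operatorname{Cov}(Z_i,Z_j)|$ is at most $Ch_i^dh_j^d$ by H 3.4, and at most $C|s_i-s_j|_\infty^{-\theta}$ by (7) and H 3.5(i). Fix $\gamma\in(N/\theta,1/2)$ and put $\kappa=d(1-2\gamma)$. A weighted geometric mean of the two bounds gives

$$
|\operatorname{Cov}(Z_i,Z_j)|\le C(h_ih_j)^{d(1-\gamma)}|s_i-s_j|_\infty^{-\gamma\theta}\le C\big(h_i^{d+\kappa}+h_j^{d+\kappa}\big)|s_i-s_j|_\infty^{-\gamma\theta}.
$$

A half-open unit cube contains at most one site, and $\gamma\theta>N$. Hence $\sum_{j\ne i}|s_i-s_j|_\infty^{-\gamma\theta}\le C\sum_{r\ge1}r^{N-1-\gamma\theta}\le C$, which yields the first inequality. The second follows because $\operatorname{Var}Z_i\le\|K\|_\infty\|p\|_\infty h_i^d$ and $h_i\le h_1$. □

We use Toeplitz's lemma: if $y_i\to y$, $w_i>0$ and $\sum_i w_i=\infty$, then $\sum_{i\le n}w_iy_i/\sum_{i\le n}w_i\to y$. By H 3.1(a), it applies to the weights $h_i^d$ and $h_i^{d+2}$.

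For the variance, dominated convergence gives

$$
h_i^{-d}\operatorname{Var}Z_i=\int K^2(u)\,p(x_0+h_iu)\,du-h_i^d\Big(\int K(u)\,p(x_0+h_iu)\,du\Big)^2\to p(x_0)\int K^2 .
$$

By Lemma 1 and Toeplitz's lemma, the covariances contribute $o(S_n)$ to $\operatorname{Var}(\sum_{i\le n}Z_i)$, and $S_n\operatorname{Var}(p_n(x_0))\to p(x_0)\int K^2$. Since $S_n=nh_n^dB_{n,d}$, this is (2).

For the bias, let $\rho(v)=p(x_0+v)-p(x_0)-\nabla p(x_0)\cdot v$. We have $|\rho(v)|\le C\|v\|^2$, by Taylor's formula when $\|v\|\le1$ and by boundedness of $p$ otherwise. So $b_i:=h_i^{-2}\int K(u)\rho(h_iu)\,du\to b(x_0)$ by dominated convergence. As $\int uK(u)\,du=0$, Toeplitz's lemma gives

$$
\mathbb Ep_n(x_0)-p(x_0)=\frac1{S_n}\sum_{i=1}^nh_i^{d+2}b_i=h_n^2\,\frac{B_{n,d+2}}{B_{n,d}}\,\big(b(x_0)+o(1)\big),
$$

which is (3).

If $h_n=n^{-1/(d+4)}$, then $B_r=\int_0^1t^{-r/(d+4)}dt=(d+4)/(d+4-r)$. Thus $B_d^{-1}=4/(d+4)$ and $B_{d+2}/B_d=2$, and (4) follows. □

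### 5.2. Theorem 2

**Lemma 2.** *Let $U_1,\dots,U_m$ be centred random variables with $|U_k|\le1$. Put $\mathcal F_k=\sigma(U_1,\dots,U_k)$, with $\mathcal F_0$ trivial, and $\alpha_k=\alpha(\mathcal F_{k-1},\sigma(U_k))$. For every $t>0$,*

$$
\mathbb P\Big(\Big|\sum_kU_k\Big|>\sum_k\mathbb EU_k^2+2t\Big)\le2e^{-t}+\frac{4e}t\sum_k\alpha_k .
$$

**Proof.** Define

$$
L_k=\mathbb E(e^{U_k}\mid\mathcal F_{k-1}),\qquad M=\prod_k\frac{e^{U_k}}{L_k},\qquad R=\sum_k|L_k-\mathbb EL_k| .
$$

Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb EL_k\le1+\mathbb EU_k^2$. Together with $\log L_k\le L_k-1$, this gives

$$
\sum_kU_k=\log M+\sum_k\log L_k\le\log M+R+\sum_k\mathbb EU_k^2 .
$$

Successive conditioning shows that $\mathbb EM=1$. As $L_k$ is $\mathcal F_{k-1}$-measurable, (7) shows that

$$
\mathbb E|L_k-\mathbb EL_k|=\operatorname{Cov}\big(\operatorname{sign}(L_k-\mathbb EL_k),\,e^{U_k}\big)\le2e\,\alpha_k .
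$$

By Markov's inequality, $\mathbb P(\log M>t)\le e^{-t}$ and $\mathbb P(R>t)\le(2e/t)\sum_k\alpha_k$. The same argument applies to $(-U_k)$. □

Now fix a sample and put $\lambda=(\log n/S_n)^{1/2}$. Since $S_n\ge nh_n^d$, we have $\lambda\le\epsilon_n$. By H 3.1(a), $nh_n^d\ge n^{2/(d+2)}$ for large $n$, so we may assume that $\lambda\le1$. The integer $a=\lceil\lambda^{-1/N}\rceil$ then satisfies $1\le\lambda a^N\le2^N$.

For $\mathbf j\in\mathbb Z^N$, let

$$
A_{\mathbf j}=\{i\le n:\ s_i\in a\mathbf j+[0,a)^N\},\qquad U_{\mathbf j}=\frac{\lambda}{2^N\|K\|_\infty}\sum_{i\in A_{\mathbf j}}(Z_i-\mathbb EZ_i).
$$

Because $\operatorname{Card}A_{\mathbf j}\le a^N$ and $0\le Z_i\le\|K\|_\infty$, we have $|U_{\mathbf j}|\le1$. By Lemma 1,

$$
\sum_{\mathbf j}\mathbb EU_{\mathbf j}^2\le C\lambda^2S_n=C\log n .
$$

Sort the nonempty blocks into $2^N$ classes according to $\mathbf j$ modulo 2, and order each class arbitrarily. Distinct cubes of one class are at distance at least $a$. By H 3.5(i), the coefficients $\alpha_k$ of a class therefore satisfy

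$$
\sum_k\alpha_k\le C_0a^{-\theta}\sum_{\mathbf j}\operatorname{Card}A_{\mathbf j}\le C_0\,n\,\epsilon_n^{\theta/N}.
$$

Apply Lemma 2 to each class with $t=2\log n$, and write $\beta_n=n\epsilon_n^{\theta/N}/\log n$. Outside an event of probability at most $C(n^{-2}+\beta_n)$, we obtain $|\sum_{\mathbf j}U_{\mathbf j}|\le C\log n$, and hence

$$
|p_n(x_0)-\mathbb Ep_n(x_0)|\le\frac{C\log n}{\lambda S_n}=C\lambda\le C\epsilon_n. \tag{8}
$$

Finally, H 3.5(ii) gives $nu_{\mathbf n}\beta_n=T_{\mathbf n}^{(4N-\theta)/(2N)}\to0$. So there is $n_0\ge3$ such that, whenever $\min_kn_k\ge n_0$, inequality (8) fails with probability at most

$$
C\prod_{k=1}^N\frac1{n_k^2}+C\prod_{k=1}^N\frac1{n_k(\log n_k)(\log\log n_k)^{1+\delta}} .
$$

This is summable over all such $\mathbf n$, and the Borel–Cantelli lemma gives (5). The remaining assertions follow from (5) and (3), because the bias is deterministic and $h_n^4/\epsilon_n^2=nh_n^{d+4}/\log n$. □
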